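# Gomory closures reach the integrality gap k/4 for hypergraph matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gomory closures $P^{(t)}$ of the standard relaxation of maximum weight matching in $k$-uniform hypergraphs. Eisenbrand, Fiorini, Rohwedder and Wei (2026) showed that, for unit weights, $O(\log k)$ rounds bring the integrality gap down to $(k+1)/2$. We ask how far further rounds can lower it.

Our main result is that the worst-case gap of $P^{(t)}$ is $(1/4+o(1))k$ whenever $k$ and $t$ both tend to infinity, at any relative speed. For all large $k$ and arbitrary weights, $O(\varepsilon^{-5})$ rounds give a gap of at most $(1/4+\varepsilon)k$. No number of rounds depending only on $k$ improves the constant $1/4$.

Both bounds pass through the locally-near-exact relaxations of Eisenbrand et al. We also reduce, from quadratic to linear in the locality parameter, the number of Gomory rounds needed to obtain such a relaxation.

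## 1 Introduction

A *packing polytope* is a set $P=\{x\in[0,1]^n: Ax\le \mathbf 1\}$, where $A$ is a nonnegative rational matrix. Its *integer hull* $P_I$ is the convex hull of its integer points. If $c$ is integral and $c^\top x\le\delta$ holds on $P$, then the *Gomory cut* $c^\top x\le\lfloor\delta\rfloor$ holds on $P_I$. Adding all these cuts gives the *closure* $P'$, and $t$ such rounds give $P^{(t)}$.

We use two standard facts [4, 16]. Each $P^{(t)}$ is again a packing polytope. Moreover, closures commute with taking faces: if $F$ is a face of a rational polytope $R$, then $F^{(t)}=R^{(t)}\cap F$.

A *relaxation* is a convex set $Q$ with $P_I\subseteq Q\subseteq\mathbb R^n_{\ge0}$. Its *integrality gap* is the least $\alpha$ such that $\sup_Q w^\top x\le\alpha\max_{P_I}w^\top x$ for all $w\ge0$. We write $x(S)=\sum_{j\in S}x_j$, and $x|_S$ is the vector that agrees with $x$ on $S$ and vanishes elsewhere.

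The matchings of a $k$-uniform hypergraph $(V,E)$ are the integer points of
$$P=\Big\{x\in[0,1]^E:\ \sum_{e\ni v}x_e\le1\ \text{ for all } v\in V\Big\}.\tag{1}$$
Let $g(k,t)$ be the supremum of the integrality gap of $P^{(t)}$ over all $k$-uniform hypergraphs.

One has $g(k,0)\le k-1+1/k$, with equality when a projective plane of order $k-1$ exists [7]. Chan and Lau [2] showed that the gap can remain at least $k-2$ after linearly many Sherali–Adams rounds, while clique inequalities lower it to $(k+1)/2$ for unit weights. Singh and Talwar [18] reached the latter bound with $O(k^2)$ Gomory rounds, and Eisenbrand, Fiorini, Rohwedder and Wei [4, Appendix B] with $O(\log k)$ rounds.

These arguments use the closure only to derive clique inequalities. This leaves open whether Gomory cuts stop at $k/2$, and if not, where they do stop.

**Our contributions.** We determine the answer up to lower-order terms.

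**Theorem 1.** *There are constants $c,C>0$ such that, for all sufficiently large $k$ and all $t\ge1$,*
$$\frac14-2^{-c\sqrt{\log k}}\ \le\ \frac{g(k,t)}{k}\ \le\ \frac14+\frac{C}{\min\{k,t\}^{1/5}}.$$
*The lower bound holds already for unit weights.*

Compared with [4], the gap is asymptotically halved, weights are allowed, and the number of rounds needed for a gap of $(1/4+\varepsilon)k$ does not grow with $k$.

**On further improvements.** The lower bound is unconditional and uniform in $t$, so the constant $1/4$ cannot be improved. We do not determine the speed of convergence in $t$, and we do not expect the exponent $1/5$ to be optimal.

**Locally-near-exact relaxations.** Our proofs rest on a notion introduced in [4]. For a tuple $T=(i_1,\dots,i_r)$ of rows of $A$, let
$$N(T)=\{j: A_{i_1j}+\dots+A_{i_rj}\ge1\}.$$
For the polytope (1), this is the set of hyperedges that contain one of $r$ given vertices. A relaxation $Q$ is *$(r,\eta)$-locally-near-exact* if
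$$x|_{N(T)}\in(1+\eta)P_I\qquad\text{for all $x\in Q$ and all $r$-tuples $T$.}$$
It is *$r$-locally-exact* if this holds with $\eta=0$. Since $P_I$ is downward monotone, this agrees with the definition by valid inequalities in [4]. We need the following result.

**Theorem A** ([4, Theorem 2]). *For all $t\ge1$ and $\varepsilon\in(0,1)$ there is an $r=r(t,\varepsilon)$ such that, for every packing polytope $P$, every $(r,\varepsilon/3)$-locally-near-exact relaxation $Q\subseteq P$ satisfies $Q\subseteq(1+\varepsilon)P^{(t)}$.*

The upper bound in Theorem 1 combines the next two theorems.

**Theorem 2.** *Let $P$ be as in (1), let $\varepsilon\in(0,1/10]$, and let $4\varepsilon^{-5}\le r\le k$. Every $(r,1)$-locally-near-exact relaxation $Q\subseteq P$ has integrality gap at most $(1/4+4\varepsilon)k$.*

**Theorem 3.** *Let $P$ be any packing polytope, let $r\ge1$ and let $\eta\in(0,1]$. If $t\ge 21r+4r\log_2(1/\eta)$, then $P^{(t)}$ is $(r,\eta)$-locally-near-exact.*

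Theorem 3 improves the bound $O(r^2+r\log(1/\eta))$ of [4, Theorem 3]. Theorem 2 also applies to the explicit $r$-locally-exact formulation of [4, Lemma 6]. For large $k$, this is a linear program with gap at most $(1/4+\varepsilon)k$ and size $(|V||E|)^{O(\varepsilon^{-5})}$, where the exponent is independent of $k$.

The lower bound in Theorem 1 combines Theorem A with the following.

**Theorem 4.** *For every sufficiently large $k$ and every $r$, some $k$-uniform hypergraph has an $r$-locally-exact relaxation $Q\subseteq P$ whose gap for unit weights is at least $(1/4-2^{-c\sqrt{\log k}})k$. Here $c>0$ is an absolute constant.*

**Other related work.** Local search approximates hypergraph matching within about $k/2$ for general weights [1] and about $k/3$ for unit weights [3]. Lee and Manurangsi [11] and Minzer and Zheng [14] proved hardness of about $k/4$ for the more general stable set problem in $(k+1)$-claw-free graphs. Two recent preprints [19, 20] identify $(1/4+o(1))k$ as the polynomial-time approximation threshold for hypergraph matching itself.

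We therefore claim no new approximation ratio. Theorem 1 shows that a general-purpose cutting plane procedure, started from (1), comes arbitrarily close to this threshold in a bounded number of rounds. Our proofs do not use [19, 20], though the techniques may overlap.

The potential in Section 2 modifies the Motzkin–Straus program [15]; see [8] for weighted versions. Charging deleted neighborhoods to a potential goes back to Shearer [17], and reweighting the surviving vertices is in the spirit of Martinsson and Steiner [13]. Section 3 refines the face and scaling arguments of [5] and [4, Lemma 9].

Section 4 follows the gadget framework of [9, 12], applied to bounded-degree binary constraint systems as in [11]. Gadgets of this kind belong to the hardness literature, and we claim no priority for Lemma 9.

### Warm up: Where the constant 1/4 comes from

The *conflict graph* has one vertex per hyperedge, and two vertices are adjacent if the hyperedges intersect. In any graph, write $f\sim g$ if $f$ and $g$ are equal or adjacent. Let $B(f)=\{g:g\sim f\}$ and $B(I)=\bigcup_{f\in I}B(f)$. Sums over $f\sim g$ range over ordered pairs, including those with $f=g$. The rest of this warm-up is motivation only.

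For unit weights, consider
$$\Phi(\sigma)=2\sum_f\sigma_f-\sum_{f\sim g}\sigma_f\sigma_g,\qquad\sigma\ge0.$$
Every $x\in P$ satisfies $\Phi(x/k)\ge x(E)/k$. At a maximizer, $\sigma(B(f))=1$ on the support. Setting $\sigma$ to zero on a set $D$ then lowers $\Phi$ by exactly
$$e(D)=\sum_{f,g\in D,\ f\sim g}\sigma_f\sigma_g.$$
Putting $h$ into the matching and deleting $B(h)$ thus costs at most $1$, which proves a gap of $k$.

Local exactness lets us take many hyperedges at once from a single neighborhood $B(a)$. They share the cost of deleting $B(a)$, so each chosen $h$ should pay only for $B(h)\setminus B(a)$. With $c_{fh}=\sigma(B(f)\cap B(h))$, the average of this cost over $a$ is
$$\sum_{a\in B(h)}\sigma_a\,e\big(B(h)\setminus B(a)\big)\le\sum_{f\in B(h)}\sigma_f\,c_{fh}(1-c_{fh})\le\frac14.$$

Two difficulties remain. The maximizer need not inherit local exactness from $x$, and edges between the neighborhoods of different chosen vertices have not been paid for. We handle the first with a penalty term and the second by increasing the weights of surviving vertices.

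## 2 Small integrality gaps from locally-near-exact relaxations

We derive Theorem 2 from a statement about arbitrary graphs. Let $\mathrm{STAB}(G)$ be the stable set polytope of $G$, and let $\alpha_w(X)$ be the maximum weight of a stable subset of $X$.

**Lemma 5.** *Let $G$ be a graph on $U$ and let $\varepsilon\in(0,1/10]$. Suppose that $\mu\in\mathbb R^U_{\ge0}$ satisfies, for every $a\in U$,*
$$\mu(B(a))\le1\qquad\text{and}\qquad 2\varepsilon^{-5}\mu|_{B(a)}\in\mathrm{STAB}(G).\tag{2}$$
*Then $w^\top\mu\le(1/4+4\varepsilon)\,\alpha_w(U)$ for all $w\ge0$.*

The proof needs one numerical inequality. For $d,c\ge0$, define
$$\Gamma(d,c)=\sup_{u>0}\frac{(1-e^{-u/2})^2\,d+(1-e^{-u})\,c}{u}.$$
This quantity is finite, nonnegative and nondecreasing in $d$.

**Lemma 6.** *If $0\le c\le d$, then $(d-c)\,\Gamma(d,c)\le d^2/4$.*

*Proof.* Put $z=e^{-u/2}$ and $\Delta=d-c$. The numerator above equals $(1-z)(2d-(1+z)\Delta)$, and $\Delta(2d-(1+z)\Delta)\le d^2/(1+z)$. The claim follows from $(1-z)/(1+z)=\tanh(u/4)\le u/4$. ∎

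Fix $G,\mu,\varepsilon,w$ as in Lemma 5. Deleting vertices preserves (2), so we may assume that all $w_f$ and $\mu_f$ are positive. Put $s_f=\sqrt{w_f}$. For $y\in\mathbb R^U_{\ge0}$, let $\sigma_f=s_f\mu_fy_f$ and
$$\Phi(y)=\sum_f w_f\mu_f\Big(2y_f-\tfrac32\varepsilon\,y_f^{4/3}\Big)-\sum_{f\sim g}\sigma_f\sigma_g.$$
For $X\subseteq U$, let $\Phi^*(X)$ be the maximum of $\Phi$ over vectors supported in $X$. It exists because $\Phi(y)\to-\infty$ as $\|y\|\to\infty$. Finally, set
$$\kappa=(1+\varepsilon)(1/4+2\varepsilon).$$

**Lemma 7.** *Suppose that $X\ne\emptyset$ and that $\Phi^*(X)$ is attained by a vector $y$ with support $X$. Then some nonempty stable set $I\subseteq X$ satisfies*
$$\Phi^*(X)\le\kappa\,w(I)+\Phi^*(X\setminus B(I)).$$

*Proof.* All vertices and neighborhoods below are taken in $G[X]$. Define
$$d_f=\sigma(B(f))>0,\qquad c_{fh}=\sigma(B(f)\cap B(h)),\qquad \rho_f=\varepsilon s_fy_f^{1/3}.$$
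The partial derivatives of $\Phi$ in the coordinates of $X$ vanish at $y$. This gives
$$d_f+\rho_f=s_f,\qquad\text{and hence}\qquad y_f\le\varepsilon^{-3}.\tag{3}$$

For $\xi\in\mathbb R^X_{\ge0}$, let $\xi y$ be the coordinatewise product, and call $\Phi(y)-\Phi(\xi y)$ the *loss*. It is nonnegative by the choice of $y$. Substituting
$$1-\xi_f\xi_g=(1-\xi_f)+(1-\xi_g)-(1-\xi_f)(1-\xi_g)$$
and using (3), we get
$$\Phi(y)-\Phi(\xi y)=\sum_{f\sim g}\sigma_f\sigma_g(1-\xi_f)(1-\xi_g)+\sum_f\sigma_f\rho_f\,b(\xi_f),\tag{4}$$
where $b(\xi)=\frac32\xi^{4/3}-2\xi+\frac12$.

*The random choice.* Let
$$\pi_h=\frac{\varepsilon^{-2}\sigma_h}{\max\{d_h,s_h/2\}}.$$
By (3), $\pi_h\le2\varepsilon^{-2}\mu_hy_h\le2\varepsilon^{-5}\mu_h$. Fix $a\in X$. By (2) and downward monotonicity, there is a random stable set $J\subseteq B(a)$ with $\Pr[h\in J]=\pi_h$ for all $h\in B(a)$. Obtain $I$ by keeping each element of $J$ independently with probability $1-e^{-\varepsilon}$. Put $u_f=\varepsilon|J\cap B(f)|$ and
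$$\xi_f=\begin{cases}0&\text{if } f\in B(a)\cup B(I),\\ e^{u_f/2}&\text{otherwise.}\end{cases}$$

For a quantity $Y$ depending on this experiment, write $\langle Y\rangle=\sum_a\sigma_a\,\mathbb E[Y\mid a]$. We compare both $\langle w(I)\rangle$ and the averaged loss with
$$W=\sum_f\sigma_fd_f(d_f+2\rho_f)>0.$$

*The gain.* We have $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$. Also,
$$\min\{s_h^2,2s_hd_h\}\ge d_h(2s_h-d_h)=d_h(d_h+2\rho_h).$$
Therefore
$$\langle w(I)\rangle=(1-e^{-\varepsilon})\sum_h s_h^2\pi_hd_h=\frac{1-e^{-\varepsilon}}{\varepsilon^2}\sum_h\sigma_h\min\{s_h^2,2s_hd_h\}\ge\frac{W}{\varepsilon(1+\varepsilon)}.\tag{5}$$

We split the right-hand side of (4) into three parts $L_1,L_2,L_3$.

*Part 1: all terms involving a vertex of $B(a)$.* For $f\in B(a)$ we have $b(\xi_f)=1/2$ and $(1-\xi_f)(1-\xi_g)\le1$. Hence
$$\langle L_1\rangle\le\sum_a\sigma_a\sum_{f\in B(a)}\sigma_f\big(2d_f+\tfrac12\rho_f\big)=\sum_f\sigma_fd_f\big(2d_f+\tfrac12\rho_f\big)\le2W.\tag{6}$$

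*Part 2: the terms $\sigma_f\rho_fb(\xi_f)$ with $f\notin B(a)$.* Given $a$ and $J$, such a vertex avoids $B(I)$ with probability $e^{-u_f}$. So the conditional mean of $b(\xi_f)$ is
$$\tfrac32e^{-u_f/3}-2e^{-u_f/2}+\tfrac12\le\tfrac12u_f.$$
The inequality holds because the left side vanishes at $u_f=0$ and has derivative $e^{-u_f/2}-\frac12e^{-u_f/3}\le\frac12$. Moreover,
$$\langle u_f\rangle=\varepsilon\sum_{h\in B(f)}\pi_hd_h\le d_f/\varepsilon.$$
It follows that
$$\langle L_2\rangle\le\frac1{2\varepsilon}\sum_f\sigma_fd_f\rho_f.\tag{7}$$

*Part 3: the pairs $f\sim g$ with $f,g\notin B(a)$.* Condition again on $a$ and $J$. Put $z_f=e^{-u_f/2}$ and $u_{fg}=\varepsilon|J\cap B(f)\cap B(g)|$. Both vertices avoid $B(I)$ with probability $e^{-u_f-u_g+u_{fg}}$, so
$$\mathbb E\big[(1-\xi_f)(1-\xi_g)\mid a,J\big]=(1-z_f)(1-z_g)+z_fz_g(e^{u_{fg}}-1).$$
Apply the AM–GM inequality to $(1-z_f)(1-z_g)$ and to $z_fz_g$, and use the symmetry between $f$ and $g$. After adding nonnegative terms for $g\in B(a)$, we obtain
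$$\mathbb E[L_3\mid a,J]\le\sum_{f\notin B(a)}\sigma_f\sum_{g\in B(f)}\sigma_g\Big((1-z_f)^2+z_f^2(e^{u_{fg}}-1)\Big).$$

The inner sum vanishes if $u_f=0$. Otherwise, convexity and $0\le u_{fg}\le u_f$ give
$$z_f^2(e^{u_{fg}}-1)\le(1-e^{-u_f})\,u_{fg}/u_f.$$
Since $\sum_{g\in B(f)}\sigma_gu_{fg}=\varepsilon\sum_{h\in J\cap B(f)}c_{fh}$, the inner sum is at most
$$\varepsilon\sum_{h\in J\cap B(f)}\frac{(1-z_f)^2d_f+(1-e^{-u_f})c_{fh}}{u_f}\le\varepsilon\sum_{h\in J\cap B(f)}\Gamma(d_f,c_{fh}).$$

Now average over $J$ and $a$. A pair $f\sim h$ contributes only when $a\in B(h)\setminus B(f)$, and this set has $\sigma$-weight $d_h-c_{fh}$. As $\pi_h\le\varepsilon^{-2}\sigma_h/d_h$, we get
$$\langle L_3\rangle\le\frac1\varepsilon\sum_{f\sim h}\sigma_f\sigma_h\Big(1-\frac{c_{fh}}{d_h}\Big)\Gamma(d_f,c_{fh}).$$

For fixed $c$, both $1-c/d$ and $\Gamma(d,c)$ are nondecreasing in $d$, and we have $c_{fh}=c_{hf}$. Apply the rearrangement inequality to the two terms $(f,h)$ and $(h,f)$. It shows that replacing $d_h$ by $d_f$ does not decrease the sum. Lemma 6 then yields
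$$\langle L_3\rangle\le\frac1\varepsilon\sum_{f\sim h}\sigma_f\sigma_h\frac{d_f}4=\frac1{4\varepsilon}\sum_f\sigma_fd_f^2.\tag{8}$$

*Conclusion.* By (5)–(8),
$$\big\langle\Phi(y)-\Phi(\xi y)\big\rangle\le\Big(\frac1{4\varepsilon}+2\Big)W\le\kappa\,\langle w(I)\rangle.$$
The loss is always nonnegative, and $I$ is nonempty with positive probability. Hence some outcome with $I\neq\emptyset$ has loss at most $\kappa\,w(I)$. Since $\xi y$ is supported in $X\setminus B(I)$, the lemma follows. ∎

*Proof of Lemma 5.* We show that $\Phi^*(X)\le\kappa\,\alpha_w(X)$ by induction on $|X|$. The empty set is trivial. If a maximizer has support smaller than $X$, apply the induction hypothesis to that support. Otherwise, Lemma 7 gives
$$\Phi^*(X)\le\kappa\big(w(I)+\alpha_w(X\setminus B(I))\big)\le\kappa\,\alpha_w(X).$$

Next, $s_fs_g\le(w_f+w_g)/2$ and (2) imply $\sum_{f\sim g}s_fs_g\mu_f\mu_g\le w^\top\mu$. Thus
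$$(1-\tfrac32\varepsilon)\,w^\top\mu\le\Phi(\mathbf 1)\le\kappa\,\alpha_w(U).$$
Finally, $\kappa\le(1-\frac32\varepsilon)(\frac14+4\varepsilon)$ for $\varepsilon\le1/10$. ∎

*Proof of Theorem 2.* Let $G$ be the conflict graph, so that $\mathrm{STAB}(G)=P_I$. Take $x\in Q$ and put $\mu=x/k$. Fix a hyperedge $a$. Summing the constraints of its $k$ vertices gives $\mu(B(a))\le1$.

Let $T$ be a uniformly random $r$-subset of $a$. Every $f\in B(a)$ belongs to $N(T)$ with probability at least $r/k$. So the vector $\mathbb E[x|_{N(T)}]\in2P_I$ dominates $r\mu|_{B(a)}$. Since $r/2\ge2\varepsilon^{-5}$, condition (2) holds, and Lemma 5 gives the claim. ∎

## 3 Locally-near-exact relaxations from linearly many rounds

In this section $P$ is an arbitrary packing polytope. The argument in [4] first finishes the derivation on the faces $x_j=1$ and then lowers the right-hand side. We advance both tasks in the same rounds, so that their costs add instead of multiplying.

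For any set $K$ of coordinates, the points of $P$ supported in $K$ form a face $F$. If $x\in P^{(t)}$, then $x|_K\in P^{(t)}\cap F=F^{(t)}$. When studying $x|_K$, we may therefore discard all other coordinates.

**Lemma 8.** *Let $c\in\mathbb Z^n_{\ge0}$ and $\delta,m,\gamma\in\mathbb Z_{\ge0}$. Suppose that $c^\top x\le\delta$ holds on $P_I$, and that $c^\top x\le\delta+\gamma$ and $x(\operatorname{supp}c)\le m$ hold on $P$. Then $c^\top x\le\delta$ holds on $P^{(2m+2\gamma)}$.*

*Proof.* We may assume that $\operatorname{supp}c=[n]$. For $S\subseteq[n]$, let $F_S$ be the face of $P$ on which $x_j=1$ for all $j\in S$. We claim that, for $|S|\le m$ and $0\le i\le\gamma$,
$$c^\top x\le\delta+i\quad\text{holds on }F_S^{(2\tau)},\qquad\text{where }\tau=(m-|S|)+(\gamma-i).$$
The lemma is the case $S=\emptyset$, $i=0$.

We use induction on $\tau$. For $i=\gamma$ the claim is a hypothesis. For $|S|=m$, the face $F_S$ is empty or consists of the integer point $\mathbf 1_S$, so the claim holds as well.

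In the remaining case, let $R=F_S^{(2\tau-2)}$. By induction, $c^\top x\le\delta+i+1$ holds on $R$. Also by induction, for each $j\notin S$ the inequality $c^\top x\le\delta+i$ holds on
$$F_{S\cup\{j\}}^{(2\tau-2)}=R\cap\{x_j=1\}.$$

Consider the face $F=R\cap\{c^\top x=\delta+i+1\}$ of $R$. On this compact set, $x_j<1$ for all $j\notin S$, so $F'\subseteq\{\mathbf 1_S\}$. As $F$ contains no integer point, $R'\cap F=F'=\emptyset$. Thus $c^\top x<\delta+i+1$ on the compact set $R'$, and one more round gives $c^\top x\le\delta+i$. ∎

*Proof of Theorem 3.* Fix an $r$-tuple $T$ and discard the coordinates outside $N(T)$. Summing the rows of $T$ shows that $\mathbf 1^\top x\le r$ on $P$. The first round forces $x_j=0$ whenever the unit vector $e_j$ is not in $P$, and we discard these coordinates too.

Now $P_I$ is described by nonnegativity and by valid inequalities $w^\top x\le1$ with $w\in[0,1]^n$. It suffices to derive $w^\top x\le1+\eta$ for each of them.

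By Lemma 8 with $m=\gamma=r$, after $4r$ further rounds the closure satisfies every inequality with $0/1$ coefficients that is valid for $P_I$. For $i\ge0$, let
$$c^i=\lfloor2^iw\rfloor,\qquad\delta_i=\max_{x\in P_I}(c^i)^\top x\le2^i,\qquad m_i=\min\{r,2^i\}.$$
The inequalities $(c^0)^\top x\le\delta_0$ and $x(\operatorname{supp}c^i)\le m_i$ are valid for $P_I$ and have $0/1$ coefficients. So they all hold at this point.

Suppose that $(c^{i-1})^\top x\le\delta_{i-1}$ holds on the current closure. The vector $c^i-2c^{i-1}$ is a $0/1$ vector supported in $\operatorname{supp}c^i$. Hence the current closure satisfies
$$(c^i)^\top x\le2\delta_{i-1}+m_i\le\delta_i+m_i.$$
By Lemma 8, another $4m_i$ rounds give $(c^i)^\top x\le\delta_i$.

We stop at $\ell=\lceil\log_2(r/\eta)\rceil$. Then
$$w^\top x\le2^{-\ell}\big((c^\ell)^\top x+\mathbf 1^\top x\big)\le1+\eta.$$
The total number of rounds is
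$$1+4r+4\sum_{i=1}^\ell m_i\le1+4r+4\Big(2r+r\big(2+\log_2(1/\eta)\big)\Big)\le21r+4r\log_2(1/\eta).\qquad∎$$

*Proof of the upper bound in Theorem 1.* Let $r=\min\{k,\lfloor t/21\rfloor\}$. If $r\ge4\cdot10^5$, apply Theorem 3 with $\eta=1$ and then Theorem 2 with $\varepsilon=(4/r)^{1/5}$. Otherwise $\min\{k,t\}$ is bounded, and $g(k,t)\le k$ suffices once $C$ is large enough. ∎

## 4 Large integrality gaps from locally consistent labelings

To prove Theorem 4, we encode a system of equations on a graph of large girth as a matching problem. Every small part of the system is satisfiable, but no labeling satisfies many more equations than a spanning tree has edges.

The encoding needs many partitions of one ground set, such that any two blocks from different partitions intersect. The blocks should be barely larger than the number of blocks in a partition. The parallel classes of an affine plane, used in [12], have these properties but are too few. The next lemma supplies more.

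**Lemma 9.** *Let $\ell\ge1$ and let $q\ge2^{4\ell^2}$ be a prime. Let $\mathcal L$ be the $2^\ell$-dimensional space of multilinear polynomials in $Z_1,\dots,Z_\ell$ over $\mathbb F_q$. There is a set $\mathcal F$ of at most $(1+2^{-\ell})q^2$ linear maps $\mathcal L\to\mathbb F_q^2$ such that*
$$\{\Lambda p:\Lambda\in\mathcal F\}=\mathbb F_q^2\qquad\text{for every nonzero }p\in\mathcal L.$$

*Proof.* Let $M=\lceil q^{1/\ell}\rceil$. Using base $M$, write each $\beta\in\{0,\dots,q-1\}$ as $\beta_1+\dots+\beta_\ell$ with $\beta_j\in M^{j-1}\{0,\dots,M-1\}$. Regard $\bar\beta=(\beta_1,\dots,\beta_\ell)$ as a point of $\mathbb F_q^\ell$. Let $\partial_S$ denote differentiation once in each variable indexed by $S$.

Let $\mathcal F$ consist of all scalar multiples of the following maps.

1. For each monomial, the map $p\mapsto(0,p_0)$, where $p_0$ is the coefficient of that monomial in $p$.
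2. For each $\beta$, the map $p\mapsto p(\bar\beta)\,(1,\beta)$.
3. For each $S\subseteq[\ell]$, each $j\notin S$ and each choice of $(\beta_i)_{i\ne j}$, the map
$$p\mapsto\Big(f_1,\ f_1\sum_{i\ne j}\beta_i-f_0\Big),$$
where $f_0+f_1Z_j$ is obtained from $\partial_Sp$ by substituting $Z_i=\beta_i$ for all $i\ne j$.

Since $M\le2q^{1/\ell}$ and $q^{1/\ell}\ge2^{4\ell}$, we have $M^{\ell-1}\le2^{-3\ell}q$. The number of listed maps is therefore at most
$$2^\ell+q+\ell2^{\ell-1}M^{\ell-1}\le(1+2^{-\ell})q.$$
This gives the bound on $|\mathcal F|$.

Let $p\ne0$. It suffices to show that each line through the origin contains a nonzero image of $p$. A map of type 1 handles the line spanned by $(0,1)$. A map of type 2 handles the line spanned by $(1,\beta)$, unless $p(\bar\beta)=0$.

In that case, the expansion of $p$ around $\bar\beta$ shows that there is a minimal nonempty set $S'$ with $\partial_{S'}p(\bar\beta)\ne0$. Choose $j\in S'$ and let $S=S'\setminus\{j\}$. For the corresponding map of type 3,
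$$f_1=\partial_{S'}p(\bar\beta)\ne0\qquad\text{and}\qquad f_0+f_1\beta_j=\partial_Sp(\bar\beta)=0.$$
This map sends $p$ to $f_1\cdot(1,\beta)$. ∎

For a *label* $p\in\mathcal L$ and a *slot* $i\in\mathbb F_q^2$, define the block
$$D(p,i)=\{(\Lambda,\ i+\Lambda p):\Lambda\in\mathcal F\}\subseteq\mathcal F\times\mathbb F_q^2.$$
The blocks have size $|\mathcal F|$ and satisfy two properties.

- **(P1)** The $q^2$ blocks with a given label partition $\mathcal F\times\mathbb F_q^2$.
- **(P2)** Any two blocks with different labels intersect. Indeed, by Lemma 9 the equation $\Lambda(p-p')=i'-i$ has a solution $\Lambda\in\mathcal F$.

*Proof of Theorem 4.* Let $\ell=\lfloor\frac14\sqrt{\log_2k}\rfloor$, and let $q$ be the largest prime with $2(1+2^{-\ell})q^2\le k$. For large $y$, the interval $[y-y^{0.525},y]$ contains a prime [10]. Hence, for large $k$, we have $\ell\ge2$, $q\ge k^{1/4}\ge2^{4\ell^2}$ and
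$$q^2=(1-O(2^{-\ell}))\,k/2.\tag{9}$$

*The hypergraph.* Take a $q^2$-regular graph $G_0$ of girth greater than $2r$ [6], and let $n$ be its number of vertices. Orient its edges. At each vertex $u$, fix a bijection $i_u$ from the incident edges to the slots.

Give each edge $e=uv$ a shift $\theta_e\in\mathcal L$, to be chosen below. A labeling $(p_u)$ *satisfies* $e$ if $p_v=p_u+\theta_e$. For each edge $e=uv$ and each $p\in\mathcal L$, create the hyperedge
$$H(e,p)=\big(\{u\}\times D(p,i_u(e))\big)\ \cup\ \big(\{v\}\times D(p+\theta_e,i_v(e))\big).$$
It has $2|\mathcal F|\le k$ elements, and we pad it to size $k$ with private elements.

Let $x$ give every hyperedge the value $1/|\mathcal L|$. By (P1), each element lies in at most $|\mathcal L|$ hyperedges. So $x\in P$, and $x(E)=nq^2/2$.

*Matchings are small.* By (P2), the hyperedges of a matching use at most one label at each vertex of $G_0$. A matching of size $m$ therefore gives a labeling that satisfies at least $m$ edges.

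Choose the shifts independently and uniformly. For $m\ge n$, the probability that some labeling satisfies at least $m$ edges is at most
$$|\mathcal L|^{n}\binom{nq^2/2}{m}|\mathcal L|^{-m}\le q^{\,2^\ell n+3m-2^\ell m}.$$
This is less than $1$ when $m>n/(1-3\cdot2^{-\ell})$. Fix shifts for which every matching has size at most $n/(1-3\cdot2^{-\ell})$.

*The point $x$ is locally exact.* For each element of the hypergraph, there is a vertex $u$ of $G_0$ such that all hyperedges through that element come from edges at $u$. Given an $r$-tuple $T$, all hyperedges in $N(T)$ thus come from edges incident with a set of at most $r$ vertices. These edges form a forest, since a cycle among them would have length at most $2r$.

Choose a uniformly random label at one vertex of each tree, and propagate it so that all edges of the forest are satisfied. Every resulting label $p_u$ is uniform. By (P1), the hyperedges $H(e,p_u)$, for $e=uv$ in the forest, form a matching. This matching contains each member of $N(T)$ with probability $1/|\mathcal L|$, so $x|_{N(T)}\in P_I$.

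It follows that $Q=\operatorname{conv}(P_I\cup\{x\})\subseteq P$ is $r$-locally-exact. By (9), its gap for unit weights is at least
$$(1-3\cdot2^{-\ell})\,q^2/2=(1-O(2^{-\ell}))\,k/4.\qquad∎$$

*Proof of the lower bound in Theorem 1.* Fix $t$ and $\varepsilon\in(0,1)$, and take $r=r(t,\varepsilon)$ from Theorem A. The relaxation given by Theorem 4 is contained in $(1+\varepsilon)P^{(t)}$. Hence, already for unit weights,
$$(1+\varepsilon)\,g(k,t)\ge\big(1/4-2^{-c\sqrt{\log k}}\big)k.$$
Letting $\varepsilon$ tend to zero completes the proof. ∎

## References

[1] P. Berman. A d/2 approximation for maximum weight independent set in d-claw free graphs. SWAT, 2000.

[2] Y. H. Chan and L. C. Lau. On linear and semidefinite programming relaxations for hypergraph matching. *Math. Program.* 135, 2012.

[3] M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. FOCS, 2013.

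[4] F. Eisenbrand, S. Fiorini, L. Rohwedder and J. Wei. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222, 2026.

[5] F. Eisenbrand and A. S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica* 23, 2003.

[6] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle-Wittenberg* 12, 1963.

[7] Z. Füredi, J. Kahn and P. D. Seymour. On the fractional matching polytope of a hypergraph. *Combinatorica* 13, 1993.

[8] L. E. Gibbons, D. W. Hearn, P. M. Pardalos and M. V. Ramana. Continuous characterizations of the maximum clique problem. *Math. Oper. Res.* 22, 1997.

[9] E. Hazan, S. Safra and O. Schwartz. On the complexity of approximating k-set packing. *Comput. Complexity* 15, 2006.

[10] R. C. Baker, G. Harman and J. Pintz. The difference between consecutive primes, II. *Proc. London Math. Soc.* 83, 2001.

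[11] E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on k-claw-free graphs. ITCS, 2024.

[12] E. Lee, O. Svensson and T. Thiery. Asymptotically optimal hardness for k-set packing and k-matroid intersection. arXiv:2409.17831, 2024.

[13] A. Martinsson and R. Steiner. Local Shearer bound. arXiv:2501.00567.

[14] D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. STOC, 2024.

[15] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

[16] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[17] J. B. Shearer. A note on the independence number of triangle-free graphs. *Discrete Math.* 46, 1983.

[18] M. Singh and K. Talwar. Improving integrality gaps via Chvátal–Gomory rounding. APPROX, 2010.

[19] Settling the approximability of k-set packing, k-dimensional matching, and k-matroid intersection. arXiv:2612.07662, 2026.

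[20] Almost tight bound for weighted k-set packing. arXiv:2612.06893, 2026.
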